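# The Batch Size of a Generative Mean-Field Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model can be trained without being simulated, because one data point plus noise gives an exact draw from its path of densities. We ask which other generative mean-field games (MFGs) have an equilibrium that can be drawn exactly from finitely many data points.

We first study potential MFGs on the torus with quadratic action, scalar noise, and arbitrary smooth data-independent interaction and terminal costs, which may be nonlocal. We assume running costs analytic in time and a smooth equilibrium whose weak time derivatives at the data end are bounded uniformly in the data. If a batch of *any* fixed size suffices, then one point suffices and the game is a diffusion model. For nondegenerate flow matching with one data point in dimension at least two, no other smooth action cost with positive definite Hessian produces a new model.

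Random batch sizes change the answer. The Schrödinger bridge with compactly supported marginals can be sampled exactly from a batch whose size has a geometric tail. In Euclidean space, the constants depend only on the ratio of diameter to noise level. Noisy games with bounded positive definite pair interactions also have such samplers. For optimal transport, every fixed-batch sampler has a worst-case total variation error that does not decay with the batch size. These results count data points, not arithmetic operations.

**Keywords:** generative modeling, mean-field games, score-based generative models, flow matching, Schrödinger bridge, Bernoulli factory

## 1 Introduction

Continuous-time generative models learn a velocity field that connects a reference distribution to a data distribution $\pi$, which is known only through samples. Zhang and Katsoulakis (2023) showed that many of these models are equilibria of potential mean-field games. Each model is specified by an action cost, an interaction cost, a terminal cost and a choice of dynamics. They proposed varying these ingredients as a laboratory for inventing new models.

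The score-based generative model (Song et al., 2021) stands apart in that laboratory. Its optimality conditions decouple, its path of densities is known in advance, and training is a regression. Zhang and Katsoulakis trace this to several coincidences in the choice of costs. They leave open which other games can be solved by score matching, what noise contributes, and what happens with finitely many samples.

We approach these three questions together. Regression objectives need draws from the intermediate density $\rho_t^\pi$, and such draws are enough to learn a gradient velocity field (Neklyudov et al., 2023). A diffusion model produces a draw from one data point. Minibatch couplings try to do the same for optimal transport and Schrödinger bridges using $n$ points (Pooladian et al., 2023; Tong et al., 2024). We therefore ask: *how many data points does one exact draw from the equilibrium cost?*

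**Our contributions:**

- **Classifying games with a bounded batch.** Consider a game on the torus with quadratic action, scalar noise and data-independent costs, under the regularity assumptions (A1)–(A3) below. If it has samplers of some fixed batch size at times tending to zero, then it is a diffusion model on its whole horizon (Theorem 4). Its control is a multiple of the score plus a fixed field. Its interaction is a combination of Fisher information, entropy and an affine term. We assume neither locality nor convexity of the costs.
- **Ruling out other action costs.** For nondegenerate flow matching on $\mathbb R^d$, $d\ge2$, with one data point, the control has the same form for every smooth action with positive definite Hessian (Theorem 7). Here the interaction and terminal costs may even depend on the data.
- **Identifying a role for stochasticity.** Schrödinger bridges with compactly supported marginals, and noisy games with bounded positive definite pair interactions, have exact samplers whose batch size has a geometric tail (Theorem 8). For optimal transport, the batch size of an exact sampler cannot even be tight uniformly in the data (Theorem 11).

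**Related work:** Berner et al. (2022) and Zhang and Katsoulakis (2023) derive diffusion models from particular costs. Theorem 4 is a converse to these derivations.

The negative results we know concern specific constructions. The Fokker–Planck flow map need not be optimal (Lavenant and Santambrogio, 2022), nor need fixed points of rectified flow (Hertrich et al., 2025). Flow matching velocities need not be gradients (Wald and Steidl, 2025). Boïté et al. (2026) and Jeon (2026) quantify the bias of minibatch optimal transport. For entropic transport, Rigollet and Stromme (2025) prove dimension-free parametric rates for plug-in estimators. Our lower bounds cover general batch rules, and our sampler has no bias.

Several ideas in the proofs are borrowed. The link between unbiasedness and polynomials is due to Halmos (1946). Commutators of gradient fields appear in the Wasserstein calculus of Lott (2008). In degree one, the argument of Section 3 is close to a classical cocycle computation for vector fields (De Wilde and Lecomte, 1983).

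Theorem 8 is an infinite-dimensional relative of the fast Bernoulli factories of Nacu and Peres (2005). It uses randomized telescoping over sample sizes, as in Blanchet and Glynn (2015). Complex noise was used to remove bias in Gaussian models by Stefanski (1989).

### 1.1 A preview of results

| Game | Data points for one exact draw | Reference |
|---|---|---|
| Diffusion model | One | Theorem 4 |
| Any other game satisfying (A1)–(A3) | No fixed number works as $t\to0$ | Theorem 4 |
| Schrödinger bridge with compactly supported marginals | Random, with a geometric tail | Theorem 8 |
| Noise and bounded positive definite pair interactions | Random, with a geometric tail | Theorem 8 |
| Optimal transport on the torus | Not tight uniformly in the data | Theorem 11 |

The classification rests on three facts. A batch of size $n$ makes $\rho_t^\pi$ a polynomial of degree at most $n$ in $\pi$. A functional with a polynomial Wasserstein gradient is a multiple of entropy plus a polynomial (Theorem 3). Finally, under (A3), a nonlinear polynomial part would make the degree grow without bound.

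The exact sampler solves the game for an empirical measure with random *complex* weights. These weights cancel the bias to every order.

## 2 Background on mean-field games and batch samplers

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $L^2$ pairing $\langle\cdot,\cdot\rangle$. Write $\mathcal A$ and $\mathcal Z$ for the smooth functions with integral one and zero. Write $\mathcal P\subset\mathcal A$ for the strictly positive ones.

A map on $\mathcal P$ is *smooth* if all its iterated directional derivatives exist and are jointly continuous in the $C^\infty$ topology (Hamilton, 1982). We call a functional smooth if it has a smooth first variation $u:\mathcal P\to C^\infty(\mathbb T^d)$. The derivative of $u$ is then *symmetric*:
$$\langle Du[\rho]h_1,h_2\rangle=\langle Du[\rho]h_2,h_1\rangle,\qquad h_1,h_2\in\mathcal Z.$$
Two examples are $\mathrm{Ent}(\rho)=\int\rho\log\rho$ and $\mathrm{Fi}(\rho)=\int\rho|\nabla\log\rho|^2$. The first variation of $\mathrm{Fi}$ is
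$$\mathsf F[\rho]=-2\Delta\log\rho-|\nabla\log\rho|^2 .$$

A *polynomial of degree at most $n$* is a smooth map whose $(n+1)$st derivative vanishes. For maps into $C^\infty$, this can be checked pointwise or on Fourier coefficients. Taylor's formula extends polynomials, and identities between them, from $\mathcal P$ to $\mathcal A$.

### 2.1 Optimality conditions

We place the data at time zero and consider
$$\inf_{v,\rho}\ \mathcal M(\rho_T)+\int_0^T\mathcal I_t(\rho_t)\,dt+\int_0^T\!\!\int\frac{|v-f|^2}{2g}\,\rho\,dx\,dt,\qquad \partial_t\rho+\nabla\!\cdot(\rho v)=\nu\Delta\rho,\quad\rho_0=\pi. \tag{1}$$
Here $f=f(t,x)$ is a vector field, while $g=g(t)>0$ and $\nu=\nu(t)$ are scalars. We allow $\nu<0$, so that games written in the generative direction can be reversed in time. The terminal cost may be replaced by a constraint $\rho_T=\gamma$.

Put $I_t=\delta\mathcal I_t/\delta\rho$. The optimal velocity is $v=f-g\nabla U$, where
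$$\begin{cases}-\partial_tU-f\cdot\nabla U+\frac g2|\nabla U|^2-\nu\Delta U=I_t[\rho_t],\\ \partial_t\rho+\nabla\!\cdot\big(\rho(f-g\nabla U)\big)=\nu\Delta\rho,\\ \rho_0=\pi,\qquad U_T=\frac{\delta\mathcal M}{\delta\rho}[\rho_T]\quad(\text{or }\rho_T=\gamma).\end{cases}\tag{2}$$

We make two assumptions.

**(A1)** The ingredients do not depend on $\pi$. The field $f$, the functional $\mathcal M$ and the map $(t,\rho)\mapsto I_t[\rho]$ are smooth. The functions $g$, $\nu$ and $t\mapsto I_t[\rho](x)-I_t[1](x)$ are real analytic on $[0,T]$.

**(A2)** For each $\pi\in\mathcal P$ we are given a solution $(U^\pi,\rho^\pi)\in C^\infty([0,T]\times\mathbb T^d)^2$ of (2), with $\rho^\pi>0$, which depends smoothly on $\pi$.

The potential structure enters through the following standard identity.

**Lemma 1 (Reciprocity).** *Assume (A1) and (A2). Let $(U_i,\rho_i)$, $i=1,2$, be derivatives of $(U^\pi,\rho^\pi)$ with respect to $\pi$ in two directions. Then $\langle U_1,\rho_2\rangle=\langle U_2,\rho_1\rangle$ at every time.*

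*Proof.* Linearizing (2) and integrating by parts gives
$$\frac d{dt}\langle U_1,\rho_2\rangle=-\langle DI_t[\rho]\rho_1,\rho_2\rangle-g\int\rho\,\nabla U_1\cdot\nabla U_2 .$$
This is symmetric in the two indices. At time $T$ the pairing is the Hessian of $\mathcal M$, or zero under a terminal constraint. ∎

### 2.2 Batch samplers

**Definition 2.** A *sampler of batch size $n$* at time $t$ is a Markov kernel $K$ from $(\mathbb T^d)^n$ to $\mathbb T^d$, independent of $\pi$, such that $K\pi^{\otimes n}=\rho_t^\pi$ for all $\pi\in\mathcal P$.

The sampler need only reproduce the marginal. It need not supply trajectories or velocities. For $n\ge2$ we use one more assumption.

**(A3)** For every smooth $\psi$ and every $k$, the derivative $\partial_t^k\langle\psi,\rho_t^\pi\rangle$ at $t=0$ is bounded uniformly in $\pi\in\mathcal P$.

This holds if the optimal drift is bounded in every $C^k$ uniformly in $\pi$. It also holds if, for small $t$, the sampler has the form
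$$X_t=F(t,Y_1,\dots,Y_n,Z)+\sqrt{s(t)}\,Z'.$$
Here $Z$ is auxiliary randomness, $Z'$ is an independent standard Gaussian, $s\ge0$ is smooth, and $F$ has bounded time derivatives of every order. Indeed, $\mathbb E\psi(X_t)=\mathbb E(e^{s(t)\Delta/2}\psi)(F)$. The map $F$ need only be measurable in the batch, so every minibatch coupling followed by a smooth interpolant is covered.

## 3 Entropy and polynomial Wasserstein gradients

Entropy is not a polynomial, yet its Wasserstein gradient flow is linear (Jordan et al., 1998). We need to know that there is no other such exception in any degree.

**Theorem 3.** *Let $u:\mathcal P\to C^\infty(\mathbb T^d)$ be smooth with symmetric derivative. Suppose that $\rho\mapsto\nabla\cdot(\rho\nabla u[\rho])$ is a polynomial of degree at most $n$, where $n\ge1$. Then there is a constant $\alpha$ such that $\nabla u[\rho]-\alpha\nabla\log\rho$ is a polynomial of degree at most $n-1$.*

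The proof extends the flux $J[\rho]=\rho\nabla u[\rho]$ to signed densities and examines it where the density vanishes.

*Proof.* **Step 1: the flux is a polynomial.** For a smooth vector field $\xi$, put
$$\ell_\xi\rho=-\nabla\!\cdot(\rho\xi),\qquad c_\xi(\rho)=\langle u[\rho],\ell_\xi\rho\rangle=\int J[\rho]\cdot\xi .$$
By symmetry, the terms containing $Du$ cancel in the following difference:
$$Dc_\eta[\rho](\ell_\xi\rho)-Dc_\xi[\rho](\ell_\eta\rho)=\langle u[\rho],(\ell_\eta\ell_\xi-\ell_\xi\ell_\eta)\rho\rangle=c_{[\xi,\eta]}(\rho).$$
Differentiation in the direction $\ell_\xi\rho$ does not raise degrees. Hence the fields $\xi$ for which $c_\xi$ is a polynomial of degree at most $n$ form a Lie algebra. By hypothesis it contains all gradients.

Complexify, and write $e_k=e^{2\pi ik\cdot x}$. Then
$$[\nabla e_k,\nabla e_{m-k}]=(2\pi i)^3\,\big(k\cdot(m-k)\big)\,(m-2k)\,e_m .$$
For fixed $m$, take $k$ to be large positive and negative multiples of the coordinate vectors. The resulting vectors $m-2k$ span $\mathbb C^d$. So the Lie algebra contains all trigonometric vector fields, and $J$ is a polynomial of degree at most $n$. We extend it to $\mathcal A$.

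**Step 2: equivariance at zeros of the density.** By symmetry, $u$ is the first variation of
$$\mathcal V(\rho)=\int_0^1\langle u[1+s(\rho-1)],\rho-1\rangle\,ds.$$
Let $\varphi_s$ be the flow of a field $\xi$, and put $\varphi=\varphi_1$. Then
$$\mathcal V(\varphi_\#\rho)-\mathcal V(\rho)=\int_0^1c_\xi((\varphi_s)_\#\rho)\,ds$$
is a polynomial. So is the gradient of its first variation, $Q[\rho]=\nabla(u[\varphi_\#\rho]\circ\varphi-u[\rho])$. Multiplying by $\rho$ gives
$$\det D\varphi\;D\varphi^\top\,(J[\varphi_\#\rho]\circ\varphi)-J[\rho]=\rho\,Q[\rho].$$
This identity extends to $\mathcal A$. Consequently,
$$J[\rho](x)=\det D\varphi(x)\,D\varphi(x)^\top J[\varphi_\#\rho](\varphi(x))\qquad\text{whenever }\rho\in\mathcal A,\ \rho(x)=0. \tag{3}$$

**Step 3: locality.** Let $\mathcal A_0=\{\rho\in\mathcal A:\rho(0)=0\}$, and put $j(\rho)=J[\rho](0)$ on $\mathcal A_0$. By (3), $Dj[\rho](\ell_\xi\rho)=0$ whenever $\xi$ vanishes near $0$.

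Suppose $h\in\mathcal Z$ vanishes near a small closed ball $\bar B$ centered at $0$. Since $\mathbb T^d\setminus\bar B$ is connected, we have $h=-\nabla\cdot\zeta$ for a smooth field $\zeta$ vanishing near $\bar B$. If $\rho\in\mathcal A_0$ is positive outside the open ball $B$, we may take $\xi=\zeta/\rho$ and obtain $Dj[\rho]h=0$.

Such $\rho$ form a nonempty open subset of $\mathcal A_0$, so $Dj[\rho]h=0$ on all of $\mathcal A_0$. Thus $j(\rho)$ depends only on the germ of $\rho$ at $0$.

**Step 4: scaling.** Let $M$ be the exponential of a real matrix. Apply (3) to a flow that equals $x\mapsto M^{-1}x$ near $0$. In terms of germs,
$$j(\rho)=(\det M)^{-1}M^{-\top}j\big(\det M\;\rho(M\cdot)\big). \tag{4}$$
Fix $\bar\rho\in\mathcal A$ vanishing near $0$, and a cutoff $\chi$ with small support that equals one near $0$. Put $\mathcal Er=\chi r-\bar\rho\int\chi r$. For $M=\lambda\,\mathrm{Id}$, equation (4) reads
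$$j(\rho)=\lambda^{-d-1}j\big(\bar\rho+\lambda^{d+1}\mathcal Er_\lambda\big),\qquad r_\lambda(x)=\rho(\lambda x)/\lambda .$$
As $\lambda\to0$, the function $r_\lambda$ converges smoothly to $\nabla\rho(0)\cdot x$. Since $j$ is a polynomial, it follows that $j(\bar\rho)=0$ and that $j(\rho)=N\nabla\rho(0)$ for a fixed matrix $N$. By (4), $N$ commutes with every $M^\top$. Hence $N=\alpha\,\mathrm{Id}$.

Applying (3) to translations shows that $J[\rho](x)-\alpha\nabla\rho(x)$ vanishes on the hyperplane $\{\rho(x)=0\}$, for every $x$. It is therefore $\rho(x)$ times a polynomial of degree at most $n-1$. Divide by $\rho(x)$ on $\mathcal P$. ∎

## 4 Diffusion models as the only MFGs with a bounded batch

**Theorem 4.** *Assume (A1)–(A3). Suppose that, for some $n$, there are samplers of batch size $n$ at a sequence of positive times tending to zero. Then there are an analytic function $\alpha(t)$ and a smooth function $\phi(t,x)$, independent of $\pi$, with the following properties on all of $[0,T]$. Write*
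$$\kappa=\nu+g\alpha,\qquad\beta=\nu\alpha+\tfrac12g\alpha^2.$$

1. *The control is given by the score: $\nabla U^\pi=\alpha\nabla\log\rho^\pi+\nabla\phi$.*
2. *The density solves the linear equation*
$$\partial_t\rho+\nabla\!\cdot\big(\rho(f-g\nabla\phi)\big)=\kappa\Delta\rho. \tag{5}$$
*Moreover, $\kappa\ge0$ near $t=0$, and there is a sampler of batch size one at every time.*
3. *The interaction cost is $\mathcal I_t=\beta(t)\,\mathrm{Fi}-\alpha'(t)\,\mathrm{Ent}$ plus an affine functional.*

*If $n=1$, assumption (A3) is not needed.*

By a diffusion model we mean an equilibrium of this form. This includes the degenerate case $\kappa=0$. It also includes noise schedules that are not monotone, for which $\kappa$ is negative at some later times.

After time reversal, both games that Zhang and Katsoulakis found for score-based models appear here, with $g=\sigma^2$ and $\phi=0$. Their stochastic game has $\nu=-\sigma^2/2$, $\alpha=1$ and $\beta=0$. Their probability flow has $\nu=0$, $\alpha=1/2$ and $\beta=\sigma^2/8$.

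We will use the following identity. For any smooth $\alpha(t)$, set $W=U-\alpha\log\rho$. The second equation of (2) becomes
$$\partial_t\log\rho=\kappa(\Delta\log\rho+|\nabla\log\rho|^2)-(f-g\nabla W)\cdot\nabla\log\rho-\nabla\!\cdot f+g\Delta W .$$
Substituting this into the first equation gives
$$-\partial_tW-f\cdot\nabla W+\tfrac g2|\nabla W|^2-\kappa\Delta W+\alpha\nabla\!\cdot f=I_t[\rho]-\beta\,\mathsf F[\rho]+\alpha'\log\rho. \tag{6}$$

This identity also gives a converse. Given $\alpha$ and $\phi$ with $\kappa\ge0$, define $I_t$ by (6) with $W=\phi$, and let $\mathcal M(\rho)=\alpha(T)\mathrm{Ent}(\rho)+\langle\phi_T,\rho\rangle$. Then the diffusion (5), with $U=\alpha\log\rho+\phi$, solves (2).

We also need a uniqueness lemma. Its proof is the Dirichlet quotient argument of Bardos and Tartar (1973).

**Lemma 5.** *Let $a(t)$ be real analytic on $[0,T]$, and let $e$ and $m$ be smooth. A smooth solution of $\partial_tw=a\Delta w+e\cdot\nabla w+mw$ on $\mathbb T^d$ that vanishes at one time vanishes at all times.*

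*Proof.* After splitting the interval and reversing time where necessary, we may assume $a\ge0$. Put $E=\|w\|_2^2$. Integration by parts gives
$$E'=-2a\|\nabla w\|_2^2+O(E),\qquad(\|\nabla w\|_2^2)'=-2a\|\Delta w\|_2^2+O(E+\|\nabla w\|_2^2).$$
The first identity gives forward uniqueness.

While $E>0$, put $\Lambda=\|\nabla w\|_2^2/E$. Since $\|\nabla w\|_2^4\le E\|\Delta w\|_2^2$, we have $\Lambda'\le C(1+\Lambda)$. Hence $(\log E)'$ stays bounded, and $E$ cannot reach zero. ∎

*Proof of Theorem 4.* **Step 1: the formal feedback law.** Write $\Phi_t(\pi)=\rho_t^\pi$. Let $\sum_kt^k\Phi_k$ be its Taylor series at $t=0$, so that $\Phi_0=\mathrm{id}$. The $(n+1)$st derivative of $\Phi_t$ in $\pi$ vanishes at times tending to zero. Hence every $\Phi_k$ is a polynomial of degree at most $n$.

We work with formal power series in $t$ until Step 4. The recursion
$$G=\mathrm{id}-\sum_{k\ge1}t^k\Phi_k(G)$$
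defines the two-sided formal inverse $G$ of $\Phi$. Its coefficients are polynomials.

Let $u[\rho]=\sum_kt^ku_k[\rho]$ be the Taylor series of $U_t^{G_t(\rho)}$. Each $u_k$ can be computed from a truncation of $G$, which takes values in $\mathcal P$ for small $t$. So $u_k$ is smooth on $\mathcal P$. Apply Lemma 1 at the datum $G_t(\rho)$ in the directions $DG_t[\rho]h_i$. It shows that each $u_k$ has symmetric derivative. The Fokker–Planck equation reads
$$g\,\nabla\!\cdot(\rho\nabla u[\rho])=(\partial_t\Phi)(G(\rho))+\nabla\!\cdot(\rho f)-\nu\Delta\rho. \tag{7}$$

Define
$$\theta=\max\Big\{0,\ \sup_{k\ge1}\frac{\deg\Phi_k-1}{k}\Big\}.$$
Say that a series $\sum_kt^kA_k$ of polynomials has *weight $w$* if $\deg A_k\le w+k\theta$ for all $k$. Weights add under products, and substituting a series of weight one preserves weights.

The series $\Phi$ has weight one. By induction on the recursion, so does $G$. Since $\partial_t\Phi$ has weight $1+\theta$, so does the right side of (7). Divide by $g$ and apply Theorem 3 to each coefficient. We obtain
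$$\nabla u[\rho]=\alpha\nabla\log\rho+\nabla P[\rho], \tag{8}$$
where $\alpha$ is a scalar series and $\nabla P$ has weight $\theta$. Therefore
$$\partial_t\Phi=\kappa\Delta\Phi+\nabla\!\cdot(\Phi B),\qquad B=g\nabla P[\Phi]-f, \tag{9}$$
and $B$ has weight $\theta$.

We claim that $\theta=0$. This is immediate if $n=1$. In Steps 2 and 3 we suppose that $\theta>0$.

**Step 2: the leading velocity vanishes in a vacuum.** For a series of weight $w$ and for $h\in\mathcal Z$, define
$$\hat A_k(h)=\lim_{z\to\infty}z^{-w-k\theta}A_k(1+zh).$$
The Laplacian term in (9) has weight $1<1+\theta$, so it drops out in this limit. We get
$$(k+1)\hat\Phi_{k+1}=\sum_{i+j=k}\nabla\!\cdot(\hat\Phi_i\hat B_j),\qquad\hat\Phi_0(h)=h. \tag{10}$$
Since $\deg\Phi_k\le n$, only finitely many $\hat\Phi_k$ are nonzero. For the same reason the supremum defining $\theta$ is attained. Hence some $\hat\Phi_k$ with $k\ge1$ is nonzero.

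Let $h$ vanish on a small ball $O$. By induction on (10), every $\hat\Phi_k(h)$ vanishes on $O$. Differentiate (10) in a direction $h'\in\mathcal Z$, and put $w_k=D\hat\Phi_k[h]h'$ and $b_j=\hat B_j(h)$. On $O$,
$$(k+1)w_{k+1}=\sum_{i+j=k}\nabla\!\cdot(w_ib_j),\qquad w_0=h'.$$

Suppose $m$ is the first index with $b_m\not\equiv0$ on $O$. By induction, $h'\mapsto w_k$ is a differential operator on $O$ of order at most $k/(m+1)$. For $k=r(m+1)$, its principal part is that of
$$\frac{(b_m\cdot\nabla)^r}{r!\,(m+1)^r}.$$
Since $h'$ can have any jet at a point, infinitely many $\hat\Phi_k$ would be nonzero. This is impossible. So every $\hat B_j(h)$ vanishes outside the support of $h$.

**Step 3: the leading term vanishes.** Let $p\ge1$ be the first index with $\hat\Phi_p\ne0$. By (10),
$$p\,\hat\Phi_p(h)=\nabla\!\cdot\big(h\hat B_{p-1}(h)\big).$$
Here $\hat B_{p-1}$ is homogeneous of degree $q=p\theta$, which must be a positive integer. Fix a smooth $\psi$, and let $S(h_0,\dots,h_q)$ be the symmetric multilinear form of $\langle\psi,\hat\Phi_p\rangle$. By Step 2 and polarization, $S$ vanishes when the $h_i$ have pairwise disjoint supports.

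The polynomial $\langle\psi,\Phi_p(\pi)\rangle$ is bounded on $\mathcal P$ by (A3). Homogenize it to degree $n$ using powers of $\int\pi$. The polarization formula shows that the resulting $n$-linear form is bounded on $\mathcal P^n$. Writing smooth functions as differences of positive ones shows that it is bounded in the $L^1$ norms. It is therefore given by an $L^\infty$ kernel. Substituting $\pi=1+zh$ shows that $S$ also has an $L^\infty$ kernel.

Choose $\chi_0,\dots,\chi_q\in\mathcal A$ with disjoint supports. For $h\in\mathcal Z$ and integers $N$, put
$$h_i^N(x)=(h(x)-a_i^N)\chi_i(Nx),\qquad a_i^N=\int h(x)\chi_i(Nx)\,dx\longrightarrow0 .$$
These functions lie in $\mathcal Z$ and have disjoint supports. Their tensor product converges weakly to $h^{\otimes(q+1)}$ in $L^2$. Hence $S(h,\dots,h)=0$.

Since $\psi$ and $h$ were arbitrary, $\hat\Phi_p=0$. This contradiction proves that $\theta=0$.

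**Step 4: the interaction cost.** Now $\nabla P$ in (8) is independent of $\rho$. As a formal series, the gradient of the left side of (6) is thus independent of $\pi$. Substitute $\pi=G(\rho)$ and compare with $\rho=1$. This gives
$$\nabla(I_t[\rho]-I_t[1])=\beta\,\nabla\mathsf F[\rho]-\alpha'\nabla\log\rho. \tag{11}$$

As functions of $(\rho,x)$, the fields $\nabla\mathsf F[\rho]$ and $\nabla\log\rho$ are linearly independent. Two suitable scalar evaluations of (11) therefore express $\beta$ and $\alpha'$ as fixed linear combinations of values of the left side. By (A1), $\alpha$ and $\beta$ are Taylor series of analytic functions on $[0,T]$, which we denote by the same letters.

By the identity theorem, both (11) and $\beta=\nu\alpha+g\alpha^2/2$ hold on $[0,T]$. This proves part 3.

**Step 5: the whole time interval.** By (6) and (11), the functions $W^\pi=U^\pi-\alpha\log\rho^\pi$ all solve the same Hamilton–Jacobi equation, up to functions of time alone. By (8), they have the same initial gradient. After we subtract a function of time, the difference $w$ of any two satisfies
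$$\partial_tw=-\kappa\Delta w+e\cdot\nabla w,\qquad w_0=0,$$
with $e$ smooth. Lemma 5 gives part 1, and (5) follows.

Applied to (5), Lemma 5 shows that $\rho_t^\pi$ is affine in $\pi$. Its linear extension $S_t$ preserves positivity and mass. It is therefore a Markov operator on $L^1$, and is given by a Markov kernel. This is a sampler of batch size one.

Finally, take a smooth nonconstant $h$, and put $E(t)=\int(S_th)^2/S_t1$. Jensen's inequality gives $E(t)\le E(0)$, while (5) gives
$$E'=-2\kappa\int S_t1\,\big|\nabla(S_th/S_t1)\big|^2 .$$
So the analytic function $\kappa$ cannot be negative just after time zero. ∎

**Corollary 6.** *A game with a terminal constraint that satisfies (A1)–(A3) has no samplers of a fixed batch size at positive times tending to zero.*

*Proof.* Otherwise the solutions of (5) with different initial data would agree at time $T$. This contradicts Lemma 5. ∎

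## 5 Flow matching models as solutions to MFGs

Theorem 4 assumes a quadratic action. We now ask whether another action could help, within the class of flow matching models (Lipman et al., 2023).

Fix a time and let $d\ge2$. Such a model assigns to each data point $y$ a smooth positive density $k_y$ on $\mathbb R^d$ and a smooth vector field $w_y$. For finitely supported $\pi$, its density and drift are
$$\rho^\pi=\sum_y\pi_yk_y,\qquad v^\pi=\frac1{\rho^\pi}\sum_y\pi_yk_yw_y.$$
If $v^\pi$ is the optimal drift of a game with action $L(x,v)$, then, whatever the other costs are,
$$\nabla_vL(x,v^\pi(x))=-\nabla U^\pi(x). \tag{12}$$

Call the model *nondegenerate* if, at every $x$, the functions $y\mapsto\partial_x^{\mathbf i}k_y(x)$ with $|\mathbf i|\le d^2+1$ are linearly independent. This holds for $k_y(x)=q(x-ay)$, where $a\ne0$ and $q$ is any smooth positive density. Indeed, a relation $P(\partial)q=0$ forces $P=0$, because $\hat q\ne0$ near the origin.

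**Theorem 7.** *Let $L$ be smooth with $D_v^2L>0$. Suppose that a nondegenerate model satisfies (12) for every finitely supported $\pi$. Then there are a constant $\alpha$ and a function $\phi$, independent of $\pi$, such that*
$$\nabla U^\pi=\alpha\nabla\log\rho^\pi+\nabla\phi .$$
*Moreover, $\nabla_vL(x,\cdot)$ is affine on the set $\mathcal R_x=\mathrm{conv}\{w_y(x)\}$ of velocities that the model uses at $x$.*

*Proof.* **Step 1: a linear system for leading Taylor terms.** Let $\mathcal S$ be the span of the functions $k_y\,(1,w_y)$. Let $E_x\subset\mathbb R^{1+d}$ be the space of their values at $x$. Its dimension is $1+\dim\mathcal R_x$, and is locally constant on a dense open set. Fix a point of this set and take it as the origin. Write $G(v)=D_v^2L(0,v)$.

Suppose $(\rho,j)\in\mathcal S$ has a lowest nonzero homogeneous Taylor term $(\rho_*,j_*)$. This term takes values in $E_0$, by continuity of $E_x$.

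Let $\pi$ charge all the points $y$ that occur in $(\rho,j)$. Differentiating (12) in the weights shows that
$$D_v^2L(x,v^\pi)(j-v^\pi\rho)/\rho^\pi$$
is curl-free. The corresponding values $v^\pi(0)$ are dense in $\mathcal R_0$. Hence
$$G(v)(j_*-v\rho_*)\ \text{ is curl-free for every }v\in\mathcal R_0. \tag{13}$$

**Step 2: every direction is characteristic.** Fix $\xi\ne0$ and put $N=d^2+1$. By nondegeneracy, the $N$-jets of elements of $\mathcal S$ form a space of dimension at least
$$\binom{N+d}{d}>(d+1)\binom{N+d-1}{d-1}.$$
So some nonzero $N$-jet restricts to zero on $\xi^\perp$. Its leading term is $(\xi\cdot x)^lQ(x)$, with $l\ge1$ and $Q\not\equiv0$ on $\xi^\perp$.

Take the curl in (13), divide by $(\xi\cdot x)^{l-1}$, and evaluate at a point of $\xi^\perp$ where $Q\ne0$. This gives a nonzero $(a,c)\in E_0$ such that
$$G(v)(c-av)\in\mathbb R\xi\qquad\text{for all }v\in\mathcal R_0. \tag{14}$$

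**Step 3: the action is quadratic.** If $\mathcal R_0$ is a point, there is nothing to prove. Otherwise take $v_1\ne v_2$ in $\mathcal R_0$, and let $V$ be the direction space of its affine hull. Note that $c-av_i\in V$.

If $V\ne\mathbb R^d$, choose $\xi\notin G(v_1)V\cup G(v_2)V$. Then (14) gives $c=av_1=av_2$, so $(a,c)=0$, a contradiction. Hence $\mathcal R_0$ has nonempty interior.

On that interior write $v=\nabla L^*(p)$, where $L^*$ is the Legendre transform of $L(0,\cdot)$. Then (14) reads
$$c-a\nabla L^*(p)=\mu(p)\,D^2L^*(p)\xi,$$
where $\mu$ is smooth and vanishes at no more than one point. Differentiating in the direction $\xi$ shows that $D^3L^*(\xi,\xi,\cdot)$ is parallel to $D^2L^*\xi$. By continuity, this also holds at the exceptional point.

Thus the cubic $\xi\mapsto D^3L^*(\xi,\xi,\xi)$ is critical everywhere on the ellipsoid $D^2L^*(\xi,\xi)=1$. The ellipsoid is connected and the cubic is odd, so the cubic vanishes. Hence $\nabla_vL(0,\cdot)$ is affine on $\mathcal R_0$.

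Put $p_y=\nabla_vL(x,w_y)$. We have shown that
$$\nabla_vL(x,v^\pi)=\frac1{\rho^\pi}\sum_y\pi_yk_yp_y \tag{15}$$
for $x$ in a dense set. By continuity, (15) holds everywhere. This is the last assertion of the theorem.

**Step 4: the score appears.** Each $p_y$ is curl-free. Put $s_y=\nabla\log k_y$. Taking the curl of (15) for a two-point distribution gives
$$(s_y-s_{y'})\wedge(p_y-p_{y'})=0.$$

At each $x$, nondegeneracy provides three scores that form a triangle. Summing around the triangle shows that its three proportionality factors agree. Any other score forms a triangle with one of these three sides. Hence $p_y=-\alpha(x)s_y-\zeta(x)$ for all $y$, with $\alpha$ and $\zeta$ smooth.

Taking curls gives $\nabla\alpha\wedge(s_y-s_{y'})=0$ for all $y,y'$. So $\alpha$ is constant and $\zeta$ is a gradient. Substitute this into (15). ∎

For example, let $X_t=(1-t)Y+tZ$, where $0<t<1$ and $Z$ has a smooth positive density. Here $w_y=(x-y)/t$. The theorem forces $s_y$ to be affine in $y$, so (12) can hold only if $Z$ is Gaussian.

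## 6 The role of stochasticity: exact sampling with random batches

Theorem 4 leaves one way out: the batch size may be random and unbounded.

Take horizon one, action $|v|^2/2$ and noise $\nu=\sigma^2/2>0$, on $\mathbb T^d$ or $\mathbb R^d$. We use the path-space form of (1). Among path laws $P$ with $P_0=\pi$, minimize
$$\sigma^2\,\mathrm{KL}(P\,\|\,\mathbb W^\pi)+\int_0^1\mathcal I(P_t)\,dt+\mathcal M(P_1). \tag{16}$$
Here $\mathbb W^\pi$ is Brownian motion with variance $\sigma^2t$ started from $\pi$. The distribution $\pi$ may now be singular.

**Theorem 8.** *Consider either of the following games.*

*(a) Schrödinger bridge. There is no interaction, and the terminal constraint is $P_1=\gamma$. The known measure $\gamma$ and the unknown measure $\pi$ are supported in a given compact set $\mathcal X$.*

*(b) Pair interactions. Each of $\mathcal I$ and $\mathcal M$ has the form $\frac12\iint k_i\,d\rho\,d\rho+\int c_i\,d\rho$, for $i=0,1$ respectively. The functions $k_i$ and $c_i$ are bounded and continuous, and the kernels $k_i$ are positive definite.*

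*Then there are a random integer $N$, independent of the data, and a randomized rule, independent of $\pi$, that turns $N$ independent draws from $\pi$ into a trajectory whose law is exactly the minimizer of (16). Moreover,*
$$\mathbb P(N>n)\le Ce^{-n/C}.$$
*In (a), $C$ depends only on $\operatorname{diam}(\mathcal X)/\sigma$ in $\mathbb R^d$, and only on $d$ and $\sigma$ on the torus. In (b), it depends only on $(\|k_0\|_\infty+\|k_1\|_\infty)/\sigma^2$.*

Stopping the rule at $n$ points gives a fixed-batch rule with total variation error at most $Ce^{-n/C}$. We first prove an abstract statement.

### 6.1 Debiasing with complex weights

Let $\mathcal H$ be a real separable Hilbert space, and let $\mathcal D$ be an open subset of its complexification. For each data point $y$, let $R_y$ be a probability measure on an output space.

Let $\Gamma(y,\eta)\in\mathcal H_{\mathbb C}$ and $q(\omega|y,\eta)\in\mathbb C$ be holomorphic in $\eta\in\mathcal D$ and real for real $\eta$. All spaces are Polish and all maps are Borel. The uniquely determined solutions below are then Borel as well.

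**Proposition 9.** *Suppose that, for some $C_0\ge2$:*

*(i) The quantities $\|\Gamma\|$, $\|D_\eta\Gamma\|_{\mathrm{HS}}$ and $|q|$ are at most $C_0$, and $\int q\,dR_y=1$.*

*(ii) For every probability measure $\mu$, the equation $\eta=\int\Gamma(y,\eta)\,\mu(dy)$ has exactly one real solution $\eta_\mu\in\mathcal D$.*

*(iii) The set $\mathcal D$ contains the ball $B(\eta_\mu,1/C_0)$, and $q(\omega|y,\eta_\mu)\ge1/C_0$. The operator $A_\mu=\mathrm{Id}-\int D_\eta\Gamma(y,\eta_\mu)\,\mu(dy)$ is invertible, with $\|A_\mu^{-1}\|\le C_0$.*

*Then, given $y$, one can draw exactly from $q(\cdot|y,\eta_\pi)R_y$ using $N$ independent draws from $\pi$. The integer $N$ is independent of the data, and $\mathbb P(N>n)\le Ce^{-n/C}$ with $C$ depending only on $C_0$.*

*Proof.* All constants below depend only on $C_0$. We suppress $(\omega,y)$ in $q$, and every bound is uniform in these variables.

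We use Hoeffding's inequality in Hilbert space (Pinelis, 1994). For independent centered vectors with $\|\xi_i\|\le b$,
$$\mathbb P\Big(\Big\|\sum_{i\le n}\xi_i\Big\|\ge s\Big)\le2e^{-s^2/(2nb^2)}. \tag{17}$$

**Step 1: complex data.** For a complex measure $m$, let $|m|$ be its total variation, and put
$$\|m\|_\mu=\Big\|\int\Gamma(y,\eta_\mu)\,dm\Big\|+\Big\|\int D_\eta\Gamma(y,\eta_\mu)\,dm\Big\|_{\mathrm{HS}}.$$
Suppose $|m|\le18$ and $\|m\|_\mu\le\delta$. Consider the map
$$\eta\mapsto\eta-A_\mu^{-1}\Big(\eta-\int\Gamma(y,\eta)\,d(\mu+m)\Big).$$
For small $r$, Cauchy's estimates bound its derivative on $\bar B(\eta_\mu,r)$ by $Cr+C_0\delta$. It moves $\eta_\mu$ by at most $C_0\|m\|_\mu$.

Choose $r$, and then $\delta$, so that $Cr+C_0\delta\le\frac12$ and $2C_0\delta\le r/2$. We also require $\operatorname{Re}q\ge1/(2C_0)$ on the ball. The map then has a unique fixed point $\eta(\mu;m)$ in $\bar B(\eta_\mu,r)$, and
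$$\|\eta(\mu;m)-\eta_\mu\|\le2C_0\|m\|_\mu\le r/2. \tag{18}$$
This fixed point is holomorphic in $m$, as a uniform limit of iterates. If $\mu+m$ is a probability measure, then the fixed point is real, and it equals $\eta_{\mu+m}$ by (ii).

**Step 2: the estimator.** Let $\zeta=2e^{i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi)$. Then
$$\mathbb E\zeta=1,\qquad\mathbb E\zeta^k=0\quad(k\ge2). \tag{19}$$
If $\varepsilon\in\{0,1\}$ is an independent fair coin, then $2\varepsilon\zeta$ also satisfies (19).

Put $\tau=\delta/(8C_0)$. A sample $S=(y_1,\dots,y_n)$ is *$\lambda$-typical* if $|n/\lambda-1|\le\tau$. Let $\mu_S$ be its empirical measure. With independent copies $\zeta_i$ of $\zeta$, set
$$m=\frac1\lambda\sum_i\zeta_i\delta_{y_i}-\mu_S=\frac1\lambda\sum_i(\zeta_i-1)\delta_{y_i}+\Big(\frac n\lambda-1\Big)\mu_S .$$
For typical $S$, we have $|m|\le9$, and (17) gives
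$$\mathbb P(\|m\|_{\mu_S}>\delta/2)\le Ce^{-\lambda/C}. \tag{20}$$
Both statements remain true with the weights $2\varepsilon_i\zeta_i$.

Let $\hat q=q(\eta(\mu_S;m))$ if $S$ is typical and $\|m\|_{\mu_S}\le\delta$. Let $\hat q=1$ otherwise. Define
$$q_\lambda(S)=\operatorname{Re}\mathbb E_\zeta\,\hat q .$$
This is a probability density with respect to $R_y$, with values in $[1/(2C_0),C_0]$.

Let $S_\lambda$ consist of a Poisson$(\lambda)$ number of draws from $\pi$. As $\lambda\to\infty$, both $\|\mu_{S_\lambda}-\pi\|_\pi$ and $\|m\|_{\mu_{S_\lambda}}$ tend to zero in probability. By (18) and bounded convergence,
$$\mathbb E\,q_\lambda(S_\lambda)\longrightarrow q(\eta_\pi). \tag{21}$$

**Step 3: thinning changes almost nothing.** Let $S'$ keep those points of $S$ with $\varepsilon_i=1$. Put
$$\Delta_\lambda(S)=q_\lambda(S)-\mathbb E_\varepsilon\, q_{\lambda/2}(S').$$
We claim that, for *every* sample $S$ of size $n$,
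$$|\Delta_\lambda(S)|\le d_\lambda(n):=Ce^{-\lambda/C}+C_0\mathbf 1\{|n/\lambda-1|>\tau/2\}. \tag{22}$$

We may assume $|n/\lambda-1|\le\tau/2$. Write $\mu=\mu_S$. The weighted measure used in $q_{\lambda/2}(S')$ is $\mu+m'$, where $m'$ is defined like $m$ with the weights $2\varepsilon_i\zeta_i$. When $S'$ is nonempty,
$$\mu_{S'}-\mu=\frac1{|S'|}\sum_i(\varepsilon_i-\tfrac12)(\delta_{y_i}-\mu).$$

Apply (17) and (20), the latter also conditionally on $S'$. Outside an event of probability $Ce^{-\lambda/C}$, the sample $S'$ is $\lambda/2$-typical and
$$\|m\|_\mu,\quad\|m'\|_\mu,\quad\|\mu_{S'}-\mu\|_\mu,\quad\|\mu+m'-\mu_{S'}\|_{\mu_{S'}}\ \le\ \delta/2 .$$
Two uses of (18) then place the solution based at $\mu_{S'}$ within distance $r$ of $\eta_\mu$. By uniqueness, it equals $\eta(\mu;m')$. So on this good event the two values of $\hat q$ are $\varphi(m)$ and $\varphi(m')$, where $\varphi(\cdot)=q(\eta(\mu;\cdot))$.

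On measures supported in $S$, use the norm $\max\{|m|/18,\ \|m\|_\mu/\delta\}$. The function $\varphi$ is holomorphic on the unit ball and bounded by $C_0$. Its homogeneous Taylor terms $\varphi_k$ are therefore bounded there by $C_0$. By (19) and independence,
$$\mathbb E\varphi_k(m)=\mathbb E\varphi_k(m')\qquad\text{for every }k.$$

The measures $m$ and $m'$ have norm at most $1/2$ on the good event. They always have norm at most $C_1=18C_0/\delta$. Truncating the Taylor series at degree $K$ gives
$$|\Delta_\lambda(S)|\le2C_02^{-K}+C(K+2)C_1^Ke^{-\lambda/C}.$$
Taking $K$ to be the integer part of a sufficiently small multiple of $\lambda$ proves (22).

**Step 4: the sampler.** Put $\lambda_j=2^j\lambda_0$. Thinning $S_\lambda$ gives a copy of $S_{\lambda/2}$, so (21) telescopes to
$$q(\eta_\pi)=\mathbb E\,q_{\lambda_0}(S_{\lambda_0})+\sum_{j\ge1}\mathbb E\,\Delta_{\lambda_j}(S_{\lambda_j}). \tag{23}$$
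For $j\ge1$ and $n\ge0$, define
$$w_{j,n}=2C_0\,d_{\lambda_j}(n)\,\mathbb P(|S_{\lambda_j}|=n).$$
Poisson tail bounds give $\mathbb E\,d_\lambda(|S_\lambda|)^2\le Ce^{-\lambda/C}$. We can therefore fix $\lambda_0$ so that $\sum_{j,n}w_{j,n}\le1$.

The rule first draws $S_{\lambda_0}$. With probability $w_{j,n}$, it draws a fresh sample $S$ of size $n$ and outputs a point with density
$$q_{\lambda_0}(S_{\lambda_0})+\frac{\Delta_{\lambda_j}(S)}{2C_0\,d_{\lambda_j}(n)}.$$
This function has integral one, and it is nonnegative by (22). With the remaining probability, the rule uses the density $q_{\lambda_0}(S_{\lambda_0})$. By (23), the output has density exactly $q(\eta_\pi)$.

For $0<s\le1/2$, the Cauchy–Schwarz inequality gives
$$\sum_{j,n}w_{j,n}e^{sn}\le C\sum_je^{-\lambda_j/C+2s\lambda_j}.$$
This is finite for small $s$. Since $|S_{\lambda_0}|$ is Poisson, the total batch size has a geometric tail. ∎

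### 6.2 Schrödinger bridges and pair interactions

*Proof of Theorem 8.* In both cases we use one extra draw from $\pi$ as the starting point $y$, and we verify the hypotheses of Proposition 9.

**(a)** Let $k$ be the time-one Brownian transition density, normalized so that $k(x,x)=1$. Let $\epsilon=\min_{\mathcal X^2}k$. In $\mathbb R^d$ we have $\epsilon=\exp(-\operatorname{diam}(\mathcal X)^2/2\sigma^2)$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathcal X$, so that $\|\eta\|_\infty\le\|\eta\|$.

We use the classical solution of Schrödinger's problem (Beurling, 1960; Léonard, 2014). The marginals $\mu$ and $\gamma$ have a coupling of the form $a(y)k(x,y)b(x)\,\mu(dy)\gamma(dx)$. The factors $a$ and $b$ are positive, and are unique almost everywhere up to reciprocal scaling. Joining the endpoints of this coupling by Brownian bridges gives the minimizer.

Take $R_y=\gamma$ and
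$$\mathcal D=\{\eta:\operatorname{Re}\eta>\epsilon/2\text{ and }|\eta|<2/\epsilon\text{ on }\mathcal X\}.$$
Define
$$Z(y,\eta)=\int\frac{k(x,y)}{\eta(x)}\,\gamma(dx),\qquad q(x|y,\eta)=\frac{k(x,y)}{\eta(x)Z(y,\eta)},\qquad\Gamma(y,\eta)=\frac{k(\cdot,y)}{Z(y,\eta)}\int\frac{d\gamma}\eta .$$
On $\mathcal D$ we have $\operatorname{Re}Z\ge\epsilon^4/8$, and $D_\eta\Gamma$ has rank at most one. So (i) holds with a constant depending only on $\epsilon$.

Divide the fixed point equation by $\eta$ and integrate against $\gamma$. This shows that $\int d\gamma/\eta=1$. The equation then says that $\int q(x|y,\eta)\,\mu(dy)=1$, which is Schrödinger's system with $b=1/\eta$. Conversely, a normalized solution of that system gives a fixed point. It satisfies $\epsilon\le Z\le1$ and hence $\epsilon\le\eta_\mu\le1/\epsilon$. This proves (ii) and the first two parts of (iii).

Write $\eta=\eta_\mu$ and $\mathsf T=\mathrm{Id}-A_\mu$. Differentiation gives
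$$\mathsf Th=\int\frac{k(\cdot,y)}{Z(y,\eta)}\left[\int\frac h\eta\,q(\cdot|y,\eta)\,d\gamma-\int\frac h\eta\,\frac{d\gamma}\eta\right]\mu(dy).$$
The bracket is a difference of two averages of $h/\eta$. Hence $\|\mathsf Th\|\le\epsilon^{-1}\operatorname{osc}(h/\eta)$.

Since $q\ge\epsilon/\eta$, the oscillation of the bracket in $y$ is at most $(1-\epsilon)\operatorname{osc}(h/\eta)$. At each point, $\mathsf Th/\eta$ is an average of the bracket, so its oscillation obeys the same bound. Thus $\|\mathsf T^j\|\le2\epsilon^{-2}(1-\epsilon)^{j-1}$, and $\|A_\mu^{-1}\|\le1+2\epsilon^{-3}$.

Proposition 9 supplies the endpoint. A Brownian bridge completes the trajectory.

**(b)** Let $\mathcal H_i$ be the reproducing kernel Hilbert space of $k_i$. For a path $\omega$, define
$$\Xi(\omega)=\sigma^{-1}\big((k_0(\cdot,\omega_t))_{t\in[0,1]},\ k_1(\cdot,\omega_1)\big)\in\mathcal H:=L^2([0,1];\mathcal H_0)\oplus\mathcal H_1 .$$
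Then $\|\Xi\|\le\Lambda$, where $\Lambda^2=1+(\|k_0\|_\infty+\|k_1\|_\infty)/\sigma^2$.

Let $R_y$ be Brownian motion from $y$, reweighted by $\exp\big(-\sigma^{-2}[\int_0^1c_0(\omega_t)dt+c_1(\omega_1)]\big)$ and normalized. Up to a constant and a factor $\sigma^2$, the objective (16) is
$$\mathrm{KL}(P\,\|\,\pi R)+\tfrac12\|\mathbb E_P\Xi\|^2.$$
Define
$$q(\omega|y,\eta)=\frac{e^{-\langle\eta,\Xi(\omega)\rangle}}{\int e^{-\langle\eta,\Xi\rangle}dR_y},\qquad\Gamma(y,\eta)=\int\Xi\,q\,dR_y$$
on $\mathcal D=\{\|\operatorname{Re}\eta\|<\Lambda+1,\ \|\operatorname{Im}\eta\|<1/\Lambda\}$. The denominator has real part at least $e^{-\Lambda(\Lambda+1)}\cos1$. The derivative $D_\eta\Gamma$ is minus the covariance of $\Xi$ under $qR_y$. Hence (i) holds.

The real fixed points are the critical points of the strongly convex function
$$\tfrac12\|\eta\|^2+\int\log\Big(\int e^{-\langle\eta,\Xi\rangle}dR_y\Big)\mu(dy).$$
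So there is exactly one, and it satisfies $\|\eta_\mu\|\le\Lambda$ and $A_\mu\ge\mathrm{Id}$. This gives (ii) and (iii).

Finally, let $P^*$ be the law that starts from $\pi$ and has conditional laws $q(\cdot|y,\eta_\pi)R_y$. The objective at $P$ exceeds its value at $P^*$ by $\mathrm{KL}(P\|P^*)+\frac12\|\mathbb E_P\Xi-\eta_\pi\|^2$. So $P^*$ is the minimizer. ∎

**Remark 10 (An unbounded batch is necessary).** On the torus, with $\gamma\in\mathcal P$, the bridge has
$$U_t=-\sigma^2\log e^{(1-t)\sigma^2\Delta/2}(\gamma/\eta_\pi).$$
The function $\eta_\pi$ depends smoothly on $\pi$ by the implicit function theorem. It is at least $\epsilon$ and is bounded in $\mathcal H$, which embeds in every $C^k$. So (A1)–(A3) hold. By Corollary 6, the integer $N$ in Theorem 8(a) cannot be bounded.

### 6.3 Optimal transport has no such sampler

Now set $\sigma=0$ and $\gamma=1$ on $\mathbb T^d$. The equilibrium $\rho_t^\pi$ is the Wasserstein geodesic from $\pi$ to the uniform density.

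**Theorem 11.** *Fix $t\in(0,1)$. There is $c=c(d,t)>0$ with the following property. For every $n\ge1$ and every Markov kernel $K$ from $(\mathbb T^d)^n$ to $\mathbb T^d$, some $\pi\in\mathcal P$ with $\frac12\le\pi\le\frac32$ satisfies*
$$\|K\pi^{\otimes n}-\rho_t^\pi\|_{\mathrm{TV}}\ge c,\qquad W_1(K\pi^{\otimes n},\rho_t^\pi)\ge c\,n^{-2/d}.$$
*In particular, every exact sampler has $\sup_\pi\mathbb P(N>n)\ge c$ for all $n$, even if it chooses $N$ adaptively.*

*Proof.* Let $\chi\ne0$ be smooth and radial, with mean zero, $|\chi|\le\frac12$, and support in $\{\frac18<|x|<\frac14\}$. Divide the torus into cubes of side $\ell$ with centers $z$. For independent uniform signs $s_z$, put
$$\pi_s=1+\sum_zs_z\,\chi((x-z)/\ell).$$

In each ball $B(z,\ell/4)$, take the increasing radial rearrangement of $\pi_s$ onto the uniform density. Extend it by the identity. The resulting map $R$ lifts to the gradient of a convex function on $\mathbb R^d$, with periodic displacement. It is therefore the optimal map on the torus (Cordero-Erausquin, 1999).

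On the cube centered at $z$, put $\psi(x)=\min\{|x-z|^2/\ell^2,\ 1/16\}$. In each ball,
$$|(1-t)x+tR(x)-z|^2=(1-t)|x-z|^2+t|R(x)-z|^2-t(1-t)|R(x)-x|^2 .$$
Integrate against $\pi_s$ and average over the signs. By scaling,
$$\mathbb E_s\langle\psi,\rho_t^{\pi_s}\rangle=\langle\psi,1\rangle-c_1,$$
where $c_1>0$ does not depend on $\ell$. For the datum $\pi=1$, the corresponding value is $\langle\psi,1\rangle$.

The density $\mathbb E_s\pi_s^{\otimes n}$ equals one whenever the $n$ points lie in distinct cubes. Its total variation distance from the uniform law is thus at most $n^2\ell^d$. Choose $\ell\asymp n^{-2/d}$ so that this is at most $c_1/2$.

Then $K$ errs by at least $c_1/4$ on $\psi$, either for $\pi=1$ or for some $\pi_s$. The two bounds follow because $0\le\psi\le1$ and $\psi$ is $\ell^{-1}$-Lipschitz. The last assertion follows by stopping an exact sampler after $n$ points. ∎

## 7 Discussion and outlook

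Within the class of Theorem 4, the coincidences behind score-based models are forced. Requiring exact draws from a bounded batch determines the form of the control and of the interaction cost. Larger fixed batches produce no new games. Noise gives a different advantage: it allows exact sampling of Schrödinger bridges once the batch size is random, while optimal transport admits no sampler with uniformly controlled batch size.

Three questions remain open.

- **The scope of the classification.** We do not know whether (A3) can be removed for $n\ge2$. It is used only to exclude interactions supported on coinciding data points. Nonquadratic actions and data-dependent costs are covered only in the setting of Theorem 7.
- **Computational cost.** The sampler in Theorem 8 evaluates expectations over the auxiliary weights exactly, and we make no claim that it is fast. Using a single draw of the weights, by running Sinkhorn's algorithm on a complex-weighted batch, would be a natural numerical experiment.
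- **Small noise.** Our constants deteriorate rapidly as $\sigma\to0$, and Theorem 11 shows that no such bound survives at $\sigma=0$. The true growth of the batch size in this limit is unknown.
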